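\documentclass[runningheads]{llncs}

\spnewtheorem*{proofidea}{Proof Idea}{\itshape}{\rmfamily}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\class}[1]{\textsf{#1}}
\newcommand{\automata}[2]{#1[#2]}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dc}{{\downarrow}}
\newcommand{\reg}[1]{\mathtt{#1}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\lst}{\mathrm{list}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\init}{\alpha^{\mathrm{init}}}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}

\title{History-Constrained Systems with Non-deterministic Coverability Guards}
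\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{HCS with Non-deterministic Coverability Guards}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a history-constrained system (HCS), a transition is available only if a guard automaton accepts the word read so far. Kuijer, Purser, Sinclair-Banks and Totzke proved that emptiness is \class{EXPSPACE}-complete when the guards are deterministic vector addition systems with states (VASS) under coverability acceptance. They asked whether it is decidable for non-deterministic guards.

We show that it is, and determine its complexity. Emptiness is $\FF_{\omega^d}$-complete for guards of any fixed dimension $d\ge1$, and $\FF_{\omega^\omega}$-complete (hyper-Ackermann-complete) when the dimension is part of the input. The lower bounds hold for one guard on a fixed three-state deterministic automaton. The upper bounds allow nested guards and silent transitions.

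We then consider games in which the opponent's moves have only regular guards. Reachability games have the same complexity as emptiness, and so do safety games if the guards have no silent transitions. B\"uchi and co-B\"uchi games are undecidable, even with one player and a single one-dimensional guard.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study history-constrained systems (HCS), introduced by Kuijer, Purser, Sinclair-Banks and Totzke~\cite{KPST26} to model components that coordinate through a shared log of actions. An HCS is an automaton in which every transition has a guard, itself an automaton. The transition can be used at exactly those moments when its guard accepts the log.

Guards that count are naturally given as vector addition systems with states that accept by control state (Cover-VASS). Non-determinism is useful in such guards. Consider the rule ``a loan may be granted only if, at all times since the latest audit, there have been at least as many deposits as withdrawals since that audit''. A guard with one counter enforces it by guessing which audit is the latest and counting from there. The next time the guard is consulted, it may guess differently.

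This freedom to guess again is what makes verification difficult. Deterministic guards can be run alongside the system, which gives a single Cover-VASS and an \class{EXPSPACE}-complete emptiness problem~\cite{KPST26}. With non-deterministic guards, each consultation may be justified by a different run, and an equivalent Cover-VASS need not exist. The decidability of emptiness in this case is left open in~\cite[Section~6.2]{KPST26}.

\subsubsection{Contributions}
We answer this question with matching upper and lower bounds, and extend the answer to games. The bounds use the fast-growing classes $\FF_\alpha$ of~\cite{Schmitz16}, in which $\FF_\omega$ is Ackermannian time and $\FF_{\omega^\omega}$ is hyper-Ackermannian time.

\paragraph{Emptiness.}
Emptiness of HCS with non-deterministic Cover-VASS guards is decidable and $\FF_{\omega^\omega}$-complete. If every guard has at most $d$ counters, for a fixed $d\ge1$, then it is $\FF_{\omega^d}$-complete (\cref{thm:emptiness}). Thus one counter already gives an Ackermann-complete problem, and each further counter gives a strictly harder one.

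The number of guards and their nesting depth do not affect the class. The upper bounds hold for any number of arbitrarily nested guards, even with silent transitions. The lower bounds need a single guard, and the underlying automaton is a fixed DFA with three states and three letters.

Most of the work is in the lower bounds. In \cref{sec:expressivity} we show that the runs of a guard, taken together, act as registers that hold downward-closed subsets of $\NN^d$. In \cref{sec:lower} we use these registers to store ordinals below $\omega^{\omega^d}$ and to move down and up through them, with no auxiliary dimension.

\paragraph{Games.}
For regular guards, reachability and parity games on HCS are \class{EXPTIME}-complete, whereas one-counter guards make games undecidable~\cite[Section~5]{KPST26}. We recover decidability for \emph{single-sided} games, in which the controller's moves have Cover-VASS guards and the opponent's moves have regular guards. Single-sided reachability games have the same complexity as emptiness in each dimension. The same holds for safety games whose guards have no silent transitions (\cref{thm:games}). B\"uchi and co-B\"uchi conditions are undecidable even without an opponent (\cref{thm:buchi}).

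\subsubsection{Related work}
The closest work is~\cite{KPST26}. Its construction for the delimited Kleene star, on which our audit example is based, shows that a non-deterministic guard can in effect reset its counters.

Our algorithms follow the theory of well-structured transition systems~\cite{ACJT00,FS01}. Ordering sets of VASS configurations by domination is a known approach to trace inclusion and universality~\cite{JEM99}, and universality of one-counter nets is Ackermann-complete~\cite{HT18}. There one looks for a rejected word, so small sets of configurations are preferable. Here many prefixes must be accepted, so large sets are preferable. Almagor and Nice~\cite{AN26} prove Ackermann-completeness of emptiness for alternating one-counter nets, a different model in which branches share a counter. Our running times rely on Balasubramanian's bound for bad sequences of finite sets of vectors~\cite{Bala20}.

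Our lower bound uses the scheme of Chambart and Schnoebelen~\cite{CS08,Schnoebelen10}: weakly compute a large budget, simulate a machine within it, and undo the computation to check that nothing was lost. In dimension one, hardness of emptiness can also be derived from that of reset nets~\cite{Schnoebelen10}. Our representation of ordinals adapts~\cite[Lemma~3.1]{Bala20}, where the idea is credited to Abriola, Schmitz and Schnoebelen and is used to exhibit long bad sequences. Our potential function is defined in the style of Buchholz, Cichon and Weiermann~\cite{BCW94}. What we add is a way to compute in both directions on this representation using only unions, translations and non-emptiness tests.

Games with monotonicity restrictions are studied in~\cite{ABO08,AMSS13}. We take the term ``single-sided'' from~\cite{AMSS13}, where such games on VASS are shown decidable even for parity conditions. Our safety algorithm is a finite unfolding like the one for energy games with imperfect information~\cite{DDGRT10}. Our undecidability proof adapts an argument for lossy counter machines~\cite{Mayr03}.

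\section{Preliminaries}\label{sec:preliminaries}

Vectors are compared componentwise by $\le$. For $\vec z\in\ZZ^d$, the vector $\vec z^+$ is obtained by replacing negative components with $0$. We write $\dc X$ for the downward closure of $X$ in $\NN^d$, and $\dc\vec x$ for $\dc\set{\vec x}$.

\subsection{HCS with Cover-VASS Guards}

An HCS $A=(\Sigma,U,\Gg)$ consists of an NFA $U$ over $\Sigma$, possibly with $\varepsilon$-transitions, and a family $\Gg$ that assigns a guard $L_t\subseteq\Sigma^*$ to each transition $t$ of $U$. We call $t$ \emph{unguarded} if $L_t$ is given as $\Sigma^*$. A \emph{position} $(q,w)$ consists of a state of $U$ and the word read so far. A transition $t=(q,\sigma,q')$ is \emph{admissible} at $(q,w)$ if $w\in L_t$, and then leads to $(q',w\sigma)$. Runs start at $(q_0,\varepsilon)$, where $q_0$ is the initial state, and use admissible transitions. The language $L(A)$ contains the words $w$ for which some $(q,w)$ with $q$ accepting is reachable. The \emph{emptiness} problem asks whether $L(A)=\emptyset$.

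A \emph{Cover-$d$-VASS} has a finite set $P$ of states, an initial state $p_0$, a set of accepting states, and finitely many transitions in $P\times\Sigma\times\ZZ^d\times P$. A transition $(p,a,\vec z,p')$ reads $a$ and leads from the configuration $(p,\vec x)\in P\times\NN^d$ to $(p',\vec x+\vec z)$, provided $\vec x+\vec z\ge\vec 0$. A word is accepted if some run on it leads from $(p_0,\vec 0)$ to an accepting state. It makes no difference to our results whether updates are written in unary or in binary.

As in~\cite{KPST26}, \automata{X}{Y} is the class of HCS with an underlying automaton of type X and guards of type Y. In \automata{NFA}{Cover-$d$-VASS}, each guard has its own $d$ counters. We consider two extensions, which are allowed only where we say so. A guard has \emph{silent transitions} if it may use the label $\varepsilon$. Guards are \emph{nested} if their transitions may in turn have Cover-$d$-VASS guards, to any finite depth, with admissibility defined as above.

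\subsection{Games}

In a game on an HCS, each state of $U$ is owned by Player~0 or Player~1. The play starts at $(q_0,\varepsilon)$, and the owner of the current state chooses an admissible transition. A player who cannot move loses. This is equivalent to making the HCS non-blocking with sink states, as in~\cite{KPST26}.

Winning conditions refer to a set $F$ of states of $U$. In a \emph{reachability} game, Player~0 wins as soon as $F$ is visited and loses infinite plays that avoid $F$. In a \emph{safety} game, she loses as soon as $F$ is visited and wins infinite plays that avoid $F$. She wins an infinite play of a \emph{B\"uchi} game if it visits $F$ infinitely often, and of a \emph{co-B\"uchi} game if it eventually stays in $F$. Solving a game means deciding whether Player~0 has a winning strategy.

A game is \emph{single-sided} if every transition that leaves a state of Player~1 is unguarded or is guarded by an NFA. It is a \emph{one-player} game if Player~0 owns all states. Non-emptiness is a one-player reachability game.

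\subsection{Fast-Growing Complexity}

We follow~\cite{Schmitz16}. Limit ordinals have the fundamental sequences $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$. For a strictly increasing function $h$, let
\[
F_{h,0}(x)=h(x),\qquad F_{h,\beta+1}(x)=F_{h,\beta}^{\,x+1}(x),\qquad F_{h,\lambda}(x)=F_{h,\lambda(x)}(x),
\]
and write $F_\beta$ if $h(x)=x+1$. The class $\FF_\alpha$ contains the problems solvable in deterministic time $F_\alpha(f(n))$, for some $f$ from a level below $\alpha$ of the extended Grzegorczyk hierarchy. Completeness refers to reductions from these lower levels. We use two facts, for $\omega\le\alpha\le\omega^\omega$.
\begin{enumerate}[(F1)]
\item If $h$ is primitive recursive, $f$ is elementary, and a problem is solvable in time elementary in $F_{h,\alpha}(f(n))$, then it belongs to $\FF_\alpha$~\cite[Section~4]{Schmitz16}.
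\item It is $\FF_\alpha$-hard to decide whether a deterministic Minsky machine $M$ halts from zero counters, given that the sum of its counters never exceeds $F_\alpha(|M|)$~\cite[Section~2.3.2]{Schmitz16}.
\end{enumerate}

Let $Q$ and $P$ be finite sets. For finite $R,R'\subseteq P\times\NN^d$, write $R\sqsubseteq R'$ if for every $(p,\vec v)\in R$ there is $(p,\vec v')\in R'$ with $\vec v\le\vec v'$. Let $\norm R$ be the maximum of $|R|$ and all components of vectors in $R$. A sequence $(q_0,R_0),(q_1,R_1),\ldots$ with $q_i\in Q$ is \emph{bad} if there are no $i<j$ with $q_i=q_j$ and $R_i\sqsubseteq R_j$. The next lemma is a form of~\cite[Theorem~4.5]{Bala20}; Appendix~\ref{app:preliminaries} gives the translation.

\begin{lemma}\label{lem:length}
Let $d,K\ge1$, $\kappa=d+|Q|+|P|$ and $h(x)=4x^4$. A bad sequence with $\norm{R_i}\le K^{3^i}$ for all $i$ has length at most $F_{h,\omega^d}(4\kappa K)\le F_{h,\omega^\omega}(4\kappa K)$.
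\end{lemma}

\section{Expressivity of Non-deterministic Guards}\label{sec:expressivity}

In this section we show that one guard can execute a program over sets of vectors. The word chooses a path through the program. Each register is held by one state of the guard, as the set of all counter values that can be covered in that state.

\subsection{Computing with Sets of Vectors}

For $X\subseteq\NN^d$ and $\vec z\in\ZZ^d$, let
\[
X+\vec z\coloneqq\dc\bigl(\set{\vec x+\vec z:\vec x\in X}\cap\NN^d\bigr).
\]
A \emph{set program} of dimension $d$ has finitely many registers, which hold finite downward-closed subsets of $\NN^d$. The register $\reg Z$ always holds $\set{\vec 0}$, and the others are initially empty. The program is a finite graph with an initial location $\ell_0$, such that:
\begin{itemize}
\item each location has at most two outgoing edges, labelled by distinct letters from $\set{a,b}$;
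\item each edge has an assignment $\reg X\gets(\reg Y_1+\vec z_1)\cup\dots\cup(\reg Y_r+\vec z_r)$, where $r\ge0$ and $\reg X\ne\reg Z$; and
\item each location $\ell$ has a register $\test(\ell)$, which is $\reg Z$ unless we specify otherwise.
\end{itemize}
A finite or infinite path from $\ell_0$ is a \emph{run} if, at each visit to a location $\ell$, the register $\test(\ell)$ is non-empty. We will write programs as pseudocode with non-deterministic branches and loops. Such code is put into the above form by adding locations and assignments $\reg X\gets\reg X$.

\begin{proposition}\label{pro:guard}
Given a set program of dimension $d$, one can construct in polynomial time a Cover-$d$-VASS $G$ such that a finite or infinite word over $\set{a,b}$ labels a run if and only if all its finite prefixes belong to $L(G)$.
\end{proposition}
\begin{proof}
The states of $G$ are the pairs $(\ell,\reg X)$ of a location and a register. The initial state is $(\ell_0,\reg Z)$, and the accepting states are the pairs $(\ell,\test(\ell))$. An edge from $\ell$ to $\ell'$ with letter $c$ and assignment $\reg X\gets\bigcup_i(\reg Y_i+\vec z_i)$ gives the transitions
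\[
(\ell,\reg Y_i)\xrightarrow{c,\ \vec z_i}(\ell',\reg X)\ \text{ for all } i,
\qquad
(\ell,\reg Y)\xrightarrow{c,\ \vec 0}(\ell',\reg Y)\ \text{ for all }\reg Y\ne\reg X.
\]
If $w$ labels no path from $\ell_0$, then $G$ has no run on $w$. If $w$ labels a path to $\ell$, then all runs of $G$ on $w$ end in states of the form $(\ell,\reg X)$. Moreover, the value of $\reg X$ after that path is the downward closure of the set of vectors with which these runs reach $(\ell,\reg X)$. This follows by induction on $|w|$, since $(\dc V)+\vec z=V+\vec z$ for all $V\subseteq\NN^d$. Hence $w\in L(G)$ exactly when $w$ labels a path whose last test succeeds.\qed
\end{proof}

Let $U_3$ be the DFA over $\set{a,b,\$}$ with initial state $s_0$, accepting state $s_2$, and transitions
\[
s_0\xrightarrow{a,\,b}s_0,\qquad s_0\xrightarrow{\$}s_1,\qquad s_1\xrightarrow{\$}s_2,\qquad s_2\xrightarrow{\$}s_2.
\]

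\begin{corollary}\label{cor:fixed}
Given a set program of dimension $d$ with no infinite run, and a location $\ell_f$, one can construct in polynomial time a Cover-$d$-VASS $G$ with the following property. If $A$ is $U_3$ with every transition guarded by $G$, then these are equivalent: (i) some run of the program reaches $\ell_f$; (ii) $L(A)\ne\emptyset$; (iii) $A$ has an infinite run.
\end{corollary}
\begin{proof}
Add to the guard of \cref{pro:guard} an accepting state $f$, with $\$$-transitions of effect $\vec 0$ from $(\ell_f,\reg Z)$ to $f$ and from $f$ to $f$. For $w\in\set{a,b}^*$, the HCS can read $w\$\$$ if and only if $G$ accepts $w\$$ and all prefixes of $w$, that is, if and only if $w$ labels a run to $\ell_f$. In that case it can go on reading $\$$ forever. It has no infinite run that stays in $s_0$, because the program has no infinite run.\qed
\end{proof}

\subsection{Counters and Choices}

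A register \emph{holds the number $n$} if its value is $\dc(n,0,\ldots,0)$. Such a register can be copied, set to a constant, and incremented. To decrement it, we add $(-1,0,\ldots,0)$ and test for non-emptiness, which blocks the run if $n=0$. If $\reg N$ holds a number, then ``$m\le\reg N$'' means $(m,0,\ldots,0)\in\reg N$.

To move information between registers, we use \emph{choice instructions}:
\begin{quote}
\textbf{choose} $\vec x\in\NN^r$ \textbf{with} $f_1(\vec x)\in\reg X_1,\ \ldots,\ f_s(\vec x)\in\reg X_s$\\
\textbf{then} $\reg Y_1\gets\dc g_1(\vec x),\ \ldots,\ \reg Y_{s'}\gets\dc g_{s'}(\vec x)$.
\end{quote}
Here $f_i,g_j\colon\NN^r\to\NN^d$ are affine maps whose coefficients and constants are in $\NN$. We require each variable to have a non-zero coefficient in some $f_i$.

\begin{lemma}\label{lem:choice}
A choice instruction can be implemented, using fresh auxiliary registers, by a program fragment of polynomial size that has no infinite execution. Its completed executions have exactly the effects described by the instruction.
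\end{lemma}
\begin{proof}
Start with $\reg T_i\gets\reg X_i+(-f_i(\vec 0))$ and $\reg W_j\gets\reg Z+g_j(\vec 0)$, and test all $\reg T_i$. Then repeat the following any number of times. Pick a variable, subtract its coefficient vector in $f_i$ from each $\reg T_i$, add its coefficient vector in $g_j$ to each $\reg W_j$, and test all $\reg T_i$. Finally, copy each $\reg W_j$ to $\reg Y_j$.

Let $\vec x$ record how often each variable has been picked. All coefficients are non-negative, so $\reg T_i=\set{\vec y\in\NN^d:\vec y+f_i(\vec x)\in\reg X_i}$ and $\reg W_j=\dc g_j(\vec x)$. As $\reg X_i$ is downward closed, $\reg T_i$ is non-empty if and only if $f_i(\vec x)\in\reg X_i$, and in that case all earlier tests of $\reg T_i$ succeed too. The number of iterations is bounded, because the $\reg X_i$ are finite and each variable occurs in some $f_i$.\qed
\end{proof}

\section{Emptiness is Hyper-Ackermann-complete}\label{sec:emptiness}

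We can now state our main result.

\begin{theorem}\label{thm:emptiness}
Emptiness of \automata{NFA}{Cover-VASS} is decidable and $\FF_{\omega^\omega}$-complete. For every fixed $d\ge1$, emptiness of \automata{NFA}{Cover-$d$-VASS} is $\FF_{\omega^d}$-complete.

The upper bounds also hold for nested guards with silent transitions. The lower bounds hold for the underlying DFA $U_3$ and a single guard, without nesting or silent transitions.
\end{theorem}

\subsection{Upper Bound}\label{sec:upper}

We prove the upper bound directly for games. The algorithm works backwards from the target and records which configurations the guards must be able to cover.

\begin{proposition}\label{pro:reach}
Solving single-sided reachability games on HCS with nested Cover-$d$-VASS guards with silent transitions is in $\FF_{\omega^d}$ for fixed $d\ge1$, and in $\FF_{\omega^\omega}$ when $d$ is part of the input.
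\end{proposition}
\begin{proof}
First determinise the regular guards of Player~1, take their product with $U$, and delete those of his transitions whose guard rejects. At exponential cost, all his transitions become unguarded. Let $Q$ be the resulting set of states. Let $P$ be the disjoint union of the state sets of the remaining guards, at all depths. Fix $K\ge3$, at most exponential in the input size, that bounds $d$, $|Q|$, $|P|$, the total number of transitions, and the absolute values of all updates.

\paragraph{Obligations.}
An \emph{obligation} is a pair $(p,\vec v)\in P\times\NN^d$. We write $w\models(p,\vec v)$ if the guard containing $p$ has a run on $w$ to some $(p,\vec x)$ with $\vec x\ge\vec v$. For a finite set $R$ of obligations, $w\models R$ means that $w$ satisfies all of them.

Let $t$ be a transition of $U$ or of a guard. Its \emph{certificates} are the sets $\set{(f,\vec 0)}$, where $f$ is an accepting state of the guard of $t$. If $t$ is unguarded, its only certificate is $\emptyset$. So the guard of $t$ accepts $w$ if and only if $w$ satisfies a certificate of $t$.

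To \emph{undo} a transition $t=(p',\sigma,\vec z,p)$ in an obligation $(p,\vec v)$ is to replace that obligation by $(p',(\vec v-\vec z)^+)$ together with a certificate of $t$. For $a\in\Sigma$, an \emph{$a$-predecessor} of $R$ is obtained by undoing an $a$-transition in each obligation of $R$. The only \emph{$\varepsilon$-predecessor} of $R$ is $R$; this accounts for $\varepsilon$-transitions of $U$. A \emph{silent predecessor} of $R$ is obtained by undoing a silent transition in each of some, possibly none, of its obligations.

For $\vec x\in\NN^d$, we have $\vec x+\vec z\ge\vec v$ if and only if $\vec x\ge(\vec v-\vec z)^+$. Hence, if $w$ satisfies a $\sigma$-predecessor of $R$ then $w\sigma\models R$, and if $w$ satisfies a silent predecessor of $R$ then $w\models R$.

\paragraph{The algorithm.}
We build a sequence $\Bb$ of pairs $(q,R)$, starting from the empty sequence. The following pairs are \emph{derivable} from $\Bb$.
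\begin{enumerate}[(1)]
\item $(q,\emptyset)$, for $q\in F$.
\item $(q,R'\cup C)$, where Player~0 owns $q$, $C$ is a certificate of a transition $(q,\sigma,q')$, and $R'$ is a $\sigma$-predecessor of some $R$ with $(q',R)\in\Bb$.
\item $(q,\bigcup_tR'_t)$, where Player~1 owns $q$, $t=(q,\sigma_t,q_t)$ ranges over all transitions from $q$, and $R'_t$ is a $\sigma_t$-predecessor of some $R_t$ with $(q_t,R_t)\in\Bb$.
\item $(q,R')$, where $R'$ is a silent predecessor of some $R$ with $(q,R)\in\Bb$.
\end{enumerate}
A pair $(q,R)$ is \emph{subsumed} if $\Bb$ contains some $(q,R'')$ with $R''\sqsubseteq R$. As long as some derivable pair is not subsumed, we append one such pair to $\Bb$. At the end, we declare Player~0 the winner if and only if $\Bb$ contains a pair $(q_0,R)$ in which $R$ consists only of initial configurations of guards.

\paragraph{Complexity.}
The sequence $\Bb$ is bad by construction, and its first set is empty. If all its sets have norm at most $x\ge K$, then derivable sets have norm at most $\max(2Kx,x+K)\le x^3$. So \cref{lem:length} bounds the length of $\Bb$. The running time is elementary in this bound, and (F1) gives the stated classes.

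\paragraph{Soundness.}
Each rule preserves the following property of pairs $(q,R)$: Player~0 wins from $(q,w)$ whenever $w\models R$. The empty word satisfies every set of initial configurations, so a positive answer is correct.

\paragraph{Completeness.}
Let $\Bb$ be the final sequence. We first deal with silent transitions. Write $w\models_0 r$ if $w\models r$ is witnessed by a run that does not end in a silent transition. Write $w\models_{j+1}r$ if $w\models_jR'$ for some silent predecessor $R'$ of $\set r$, where each $\models_j$ is extended to sets elementwise. Note that $\models_j$ implies $\models_{j+1}$. We make two observations.
\begin{enumerate}[(a)]
\item If $w\models r$, then $w\models_j r$ for some $j$. Use induction on the depth of nesting below the guard concerned, and then on the number of silent transitions at the end of the witnessing run. If the run ends in a silent transition, undo it with a certificate that $w$ satisfies. The induction hypothesis applies to the resulting obligations.
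\item If $w\models_jR$ and $R''\sqsubseteq R$, then $w\models_jR''$. Use induction on $j$, undoing the same transitions with the same certificates.
\end{enumerate}
Suppose $(q,R)\in\Bb$ and $w\models_{j+1}R$. Then $w\models_jR'$ for a silent predecessor $R'$ of $R$. The pair $(q,R')$ is derivable by rule~(4), hence subsumed, so by~(b) there is $(q,R'')\in\Bb$ with $w\models_jR''$. Call $(q,w)$ \emph{covered} if $w\models R$ for some $(q,R)\in\Bb$. By~(a) and the step just described, for a covered position we can choose $R$ with $w\models_0R$.

Now let $\sigma\in\Sigma\cup\set\varepsilon$ and let $(q',w\sigma)$ be covered, say $w\sigma\models_0R$ with $(q',R)\in\Bb$. Then $w$ satisfies a $\sigma$-predecessor of $R$. This is trivial for $\sigma=\varepsilon$. Otherwise, undo the last transition of each witnessing run.

The game is finitely branching, so by K\H{o}nig's lemma Player~0 wins from each of her winning positions within a bounded number of moves. We show by induction on this bound that each such position $(q,w)$ is covered. If $q\in F$, use rule~(1). If Player~0 owns $q$, apply the previous paragraph to her winning move and use rule~(2), with a certificate that $w$ satisfies. If Player~1 owns $q$, apply it to all transitions from $q$, which are all admissible, and use rule~(3). In each case we obtain a derivable pair $(q,R)$ with $w\models R$. This pair is subsumed, so $(q,w)$ is covered.

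In particular, if Player~0 wins the game, then $\varepsilon\models_0R$ for some $(q_0,R)\in\Bb$. The witnessing runs are empty, so $R$ consists of initial configurations.\qed
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

By \cref{cor:fixed}, it suffices to reduce the problem in (F2) to reachability in set programs that have no infinite run. A set program can check that a vector is present in a register, but never that it is absent. So we cannot force it to copy all of a set element by element, or to use the full value of a number.

We therefore define a potential that no step can increase and that a careful execution preserves. The program first converts its potential into a large number. It uses this number as a budget to simulate the machine, and then converts it back. An incorrect zero test lowers the potential, so the initial data cannot be recovered.

\subsubsection{Lists and their potential}
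Fix $d,k\ge1$. An \emph{entry} is a vector in $E=\set{0,\ldots,k}\times\NN^{d-1}$. We order entries lexicographically by $\prec$, with the first component most significant. Note that $\vec y\le\vec y'$ implies $\vec y\preceq\vec y'$.

A \emph{list} is an infinite sequence $\alpha=(\alpha_0,\alpha_1,\ldots)$ of entries such that $\alpha_0\succeq\alpha_1\succeq\cdots$ and almost all $\alpha_j$ are $\vec 0$. We order lists lexicographically as well, again writing $\prec$. This is a well-order, since it is the order of Cantor normal forms with the non-zero entries as exponents. The least list is written $0$. A list is \emph{$n$-bounded} if $\alpha_j=\vec 0$ for all $j>n$ and $\alpha_j\le(k,n,\ldots,n)$ for all $j$. There are finitely many $n$-bounded lists, so the recursion
\[
\Phi(\alpha,n)\coloneqq\max\bigl(\set n\cup\set{\Phi(\beta,2n+1):\beta\prec\alpha\text{ and $\beta$ is $n$-bounded}}\bigr)
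\]
defines a natural number, the \emph{potential} of $(\alpha,n)$. We have $\Phi(0,n)=n$. The potential is monotone in $\alpha$ by definition, and monotone in $n$ by induction on $\alpha$. Let $\init$ be the list whose only non-zero entry is $(k,0,\ldots,0)$.

\begin{lemma}\label{lem:growth}
If $k=m+2$, then $\Phi(\init,k)\ge2^{F_{\omega^d}(m)-m}$.
\end{lemma}
\begin{proofidea}[Full proof in Appendix~\ref{app:emptiness}]
Evaluate $F_{\omega^d}(m)$ with a stack of ordinal indices. The successive stacks form a decreasing sequence of lists that meets the boundedness conditions in the definition of $\Phi$. The evaluation takes at least $F_{\omega^d}(m)-m$ steps, and each step at least doubles $n$.\qed
\end{proofidea}

Next we identify the list that attains the maximum in the definition of $\Phi$. For a tuple $u=(u_1,\ldots,u_t)\in\NN^t$ with $1\le t\le d$, define the $d$-dimensional vectors
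\[
\hi(u)=(u_1,\ldots,u_{t-1},u_t+1,0,\ldots,0),\qquad
\lo(u,n)=(u_1,\ldots,u_t,n,\ldots,n).
\]
Call $u$ a \emph{stem} if $\hi(u)\in E$. Then $\lo(u,n)\in E$ and $\lo(u,n)\prec\hi(u)$. Every non-zero entry is $\hi(u)$ for exactly one stem $u$. An entry $\vec y$ satisfies $\vec y\succeq\hi(u)$ if and only if its first $t$ components lexicographically exceed $u$. It follows that
\begin{align}
&\vec y\prec\hi(u)\text{ and }\vec y\le(k,n,\ldots,n)\ \text{ imply }\ \vec y\preceq\lo(u,n),\label{eq:below}\\
&\vec y\succeq\hi(u)\ \text{ iff }\ \vec y\ge\hi(u')\text{ for some stem $u'$ that is a prefix of $u$}.\label{eq:above}
\end{align}
For the forward direction of~\eqref{eq:above}, let $u'$ end at the first component in which $\vec y$ and $u$ differ. The point of~\eqref{eq:above} is that it turns a lexicographic comparison into componentwise ones, which a set program can test.

Every list $\gamma\ne0$ can be written uniquely as $(\gamma_0,\ldots,\gamma_{i-1},\hi(u),\vec 0,\ldots)$. Let $\pred_n(\gamma)$ be the list with
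\[
\pred_n(\gamma)_j=
\begin{cases}
\gamma_j&\text{if }j<i,\\
\lo(u,n)&\text{if }i\le j\le n,\\
\vec 0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:pred}
For every list $\gamma\ne0$ we have $\Phi(\gamma,n)\le\Phi(\pred_n(\gamma),2n+1)$. If $\gamma$ is $n$-bounded, then so is $\pred_n(\gamma)$, and equality holds.
\end{lemma}
\begin{proof}
Let $\delta=\pred_n(\gamma)$, and let $\beta\prec\gamma$ be $n$-bounded. We claim that $\beta\preceq\delta$. The first index at which $\beta$ and $\gamma$ differ is at most $i$. If it is less than $i$, then $\beta\prec\delta$. If it is $i$, then $\beta_i\preceq\lo(u,n)$ by~\eqref{eq:below}. As $\beta$ is non-increasing and vanishes beyond $n$, we get $\beta_j\preceq\delta_j$ for all $j$. This proves the claim, and the inequality follows by monotonicity of $\Phi$.

If $\gamma$ is $n$-bounded, then $i,u_2,\ldots,u_t\le n$, so $\delta$ is $n$-bounded. Since $\delta\prec\gamma$, the value $\Phi(\delta,2n+1)$ occurs in the maximum that defines $\Phi(\gamma,n)$.\qed
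\end{proof}

\subsubsection{Storing lists in dimension $d$}
A \emph{table} is a finite set $S\subseteq\NN\times E$ that is downward closed for $\le$. We store it in the $k+1$ registers
\[
S_c=\set{(j,y_2,\ldots,y_d):(j,(c,y_2,\ldots,y_d))\in S}\subseteq\NN^d,\qquad 0\le c\le k.
\]
The bounded component of an entry thus selects a register, which frees one dimension for the index $j$. A choice instruction can test or create tables, provided that the first component of each entry in it is a constant.

Let $\lst(S)_j$ be the $\prec$-largest $\vec y$ with $(j,\vec y)\in S$, or $\vec 0$ if there is none. Since $S$ is downward closed, $\lst(S)$ is a list. We will use three immediate properties.
\begin{enumerate}[(T1)]
\item If $(j',\vec y)\in S$, then $\vec y\preceq\lst(S)_j$ for all $j\le j'$.
\item If $\lst(S)_j\ne\vec 0$ or $(j,\vec 0)\in S$, then $(j,\lst(S)_j)\in S$.
\item If $S=\dc V$, then $\lst(S)_j$ is the $\prec$-largest among $\vec 0$ and those $\vec y$ for which $(j',\vec y)\in V$ for some $j'\ge j$.
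\end{enumerate}

Our program maintains a table $\reg S$ and a number $\reg N$. We call $(\lst(\reg S),\reg N)$ its \emph{value}. The subroutine \proc{Down} is intended to change the value $(\gamma,n)$ to $(\pred_n(\gamma),2n+1)$, and \proc{Up} is intended to reverse this. Each puts the new end of the list into a table $\reg S'$, and then calls \proc{Rebuild} to copy the entries before index $i$. The table $\reg{Box}$ limits what may be copied.

\medskip\noindent\proc{Down}:
\begin{enumerate}
\item \textbf{choose} a stem $u=(u_1,\ldots,u_t)$ and $i,n\in\NN$\\
\textbf{with} $(i,\hi(u))\in\reg S$ and $i,n,u_2,\ldots,u_t\le\reg N$\\
\textbf{then} $\reg S'\gets\dc(n,\lo(u,n))$, \ $\reg{Box}\gets\dc(i,(k,n,\ldots,n))$, \ $\reg N'\gets2n+1$.
\item \proc{Rebuild}.
\end{enumerate}

\noindent\proc{Up}:
\begin{enumerate}
\item \textbf{choose} $j\in\NN$ \textbf{with} $j\le\reg N$ \textbf{then} add $\dc(j,\vec 0)$ to $\reg S$.
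\item \textbf{choose} a stem $u$ and $i,n\in\NN$\\
\textbf{with} $2n+1\le\reg N$ and $(n,\lo(u,n))\in\reg S$ and,\\
\hspace*{2.4em}if $i>0$, $(i-1,\hi(u'))\in\reg S$ for some stem $u'$ that is a prefix of $u$\\
\textbf{then} $\reg S'\gets\dc(i,\hi(u))$, \ $\reg{Box}\gets\dc(i,(k,n,\ldots,n))$, \ $\reg N'\gets n$.
\item \proc{Rebuild}.
\end{enumerate}

\noindent\proc{Rebuild}:
\begin{enumerate}
\item $\reg C\gets\reg N$.
\item Repeat any number of times: decrement $\reg C$, and\\
\textbf{choose} $(j,\vec y)$ \textbf{with} $(j,\vec y)\in\reg S$ and $(j+1,\vec y)\in\reg{Box}$ \textbf{then} add $\dc(j,\vec y)$ to $\reg S'$.
\item $\reg S\gets\reg S'$ and $\reg N\gets\reg N'$.
\end{enumerate}

These choices fall under \cref{lem:choice} after polynomial branching in the finite control. The control selects the lengths of $u$ and $u'$, the first components of $u$ and $\vec y$, and, in \proc{Up}, whether $i=0$. If $i>0$ in \proc{Up}, we use $i-1$ as the variable. All expressions are then affine with coefficients and constants in $\NN$, and each remaining variable occurs in a test. ``Add'' stands for an assignment to an auxiliary table followed by a union.

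The loop in \proc{Rebuild} is bounded by $\reg C$, so none of the subroutines has an infinite execution. The pairs that \proc{Rebuild} may copy are exactly the $(j,\vec y)\in\reg S$ with $j<i$ and $\vec y\le(k,n,\ldots,n)$.

\begin{lemma}\label{lem:sound}
If an execution of \proc{Down} or \proc{Up} changes the value $(\alpha,\nu)$ to $(\alpha',\nu')$, then $\Phi(\alpha',\nu')\le\Phi(\alpha,\nu)$. Moreover, $\alpha'\prec\alpha$ for \proc{Down}, and $\nu'<\nu$ for \proc{Up}.
\end{lemma}
\begin{proof}
Consider \proc{Down}. By (T1), $\alpha_j\succeq\hi(u)\succ\lo(u,n)$ for all $j\le i$. The new table is generated by $(n,\lo(u,n))$ and some pairs of the old table with index below $i$. By (T1) and (T3), $\alpha'_j\preceq\alpha_j$ for $j<i$, and $\alpha'_i\preceq\lo(u,n)\prec\alpha_i$. Thus $\alpha'\prec\alpha$. Since $i,n,u_2,\ldots,u_t\le\nu$, the new table lies within $\dc(\nu,(k,\nu,\ldots,\nu))$, so $\alpha'$ is $\nu$-bounded. Therefore
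\[
\Phi(\alpha',\nu')=\Phi(\alpha',2n+1)\le\Phi(\alpha',2\nu+1)\le\Phi(\alpha,\nu).
\]

Consider \proc{Up}. Its first line does not change $\lst(\reg S)$, and $\nu'=n<2n+1\le\nu$. By (T1) and~\eqref{eq:above}, $\alpha_j\succeq\hi(u')\succeq\hi(u)$ for all $j<i$. Hence
\[
\gamma\coloneqq(\alpha_0,\ldots,\alpha_{i-1},\hi(u),\vec 0,\ldots)
\]
is a list, and (T1) and (T3) give $\alpha'_j\preceq\gamma_j$ for all $j$. The test $(n,\lo(u,n))\in\reg S$ shows that $\alpha_j\succeq\lo(u,n)$ for \emph{all} $j\le n$. So $\pred_n(\gamma)_j\preceq\alpha_j$ for all $j$. By \cref{lem:pred} and monotonicity,
\[
\Phi(\alpha',\nu')\le\Phi(\gamma,n)\le\Phi(\pred_n(\gamma),2n+1)\le\Phi(\alpha,\nu),
\]
as required.\qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\gamma\ne0$ be $n$-bounded and let $\delta=\pred_n(\gamma)$. From any registers with value $(\gamma,n)$, \proc{Down} can produce the value $(\delta,2n+1)$. From any registers with value $(\delta,2n+1)$, \proc{Up} can produce the value $(\gamma,n)$.
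\end{lemma}
\begin{proof}
Write $\gamma=(\gamma_0,\ldots,\gamma_{i-1},\hi(u),\vec 0,\ldots)$, so that $i,u_2,\ldots,u_t\le n$. In both subroutines we choose this $u$, $i$ and $n$. For $j<i$ we have $\gamma_j=\delta_j\ne\vec 0$, so in both cases $(j,\gamma_j)\in\reg S$ by (T2). Since $\gamma$ is $n$-bounded and $i\le n\le\reg N$, \proc{Rebuild} can copy exactly these $i$ pairs.

In \proc{Down}, the test $(i,\hi(u))\in\reg S$ succeeds by (T2). By (T3), the new list is $\delta$.

In \proc{Up}, we first add $\dc(n,\vec 0)$ to $\reg S$. As $\delta_n=\lo(u,n)$, the test $(n,\lo(u,n))\in\reg S$ then succeeds by (T2). If $i>0$, then $(i-1,\gamma_{i-1})\in\reg S$ and $\gamma_{i-1}\succeq\hi(u)$. By~\eqref{eq:above} and downward closure, a suitable $u'$ exists. By (T3), the new list is $\gamma$.\qed
\end{proof}

\subsubsection{Simulating the machine}
Let $M$ be a deterministic Minsky machine. Each instruction either increments a counter $c$, or branches on whether $c=0$ and decrements $c$ in the non-zero branch. We extend $M$ so that it empties all counters before it halts.

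The subroutine \proc{Simulate} is the usual simulation with a budget~\cite{Schnoebelen10}, together with a clock. It sets all counters of $M$ to $0$ and copies $\reg N$ to the clock. It then follows the instructions of $M$ until $M$ halts, decrementing the clock at each step:
\begin{itemize}
\item for an increment of $c$, it decrements $\reg N$ and increments $c$;
\item for a branch on $c$, it either decrements $c$, increments $\reg N$ and takes the non-zero branch, or sets $c$ to $0$ and takes the zero branch.
\end{itemize}

\begin{lemma}\label{lem:simulate}
\proc{Simulate} has no infinite execution. If it starts with $\reg N=\nu$ and ends with $\reg N=\nu'$, then $\nu'\le\nu$, and $\nu'=\nu$ implies that $M$ halts. If the extended machine halts within $\nu$ steps, then $\nu'=\nu$ is possible.
\end{lemma}
\begin{proof}
The clock bounds the number of steps. The sum of $\reg N$ and the counters starts at $\nu$. It decreases when a zero branch is taken with a non-zero counter, and is otherwise constant. So $\nu'\le\nu$, and if $\nu'=\nu$ then the execution followed the true run of $M$ to its end. Conversely, a true run of at most $\nu$ steps is blocked neither by $\reg N$ nor by the clock. It ends with empty counters, and so with $\reg N=\nu$.\qed
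\end{proof}

\paragraph{Proof of \cref{thm:emptiness}.}
The upper bounds are special cases of \cref{pro:reach}. For the lower bound in dimension $d$, take an instance $M$ of (F2) with $\alpha=\omega^d$. Put
\[
m=\max(|M|,10),\qquad H=F_{\omega^d}(m),\qquad k=m+2,\qquad B=\Phi(\init,k).
\]
If $M$ halts, it repeats no configuration, so it halts within $m(H+1)^m$ steps. Emptying the counters takes at most $H+m$ further steps. Since $m\ge10$ and $H\ge2^m$, the total is at most $3m(H+1)^m\le2^{H-m}$, which is at most $B$ by \cref{lem:growth}.

Consider the following set program of dimension $d$. It can be constructed in time polynomial in $m$ and $d$.
\begin{enumerate}
\item Set $\reg S\gets\dc(0,(k,0,\ldots,0))$ and $\reg N\gets k$.
\item Run \proc{Down} any number of times.
\item Run \proc{Simulate}.
\item Set $\reg S\gets\emptyset$, and run \proc{Up} any number of times.
\item Test that $(0,(k,0,\ldots,0))\in\reg S$ and $k\le\reg N$, and stop in the location $\ell_f$.
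\end{enumerate}
The program has no infinite run. Indeed, no subroutine has one, and by \cref{lem:sound} each iteration decreases $\lst(\reg S)$ in line~2 and decreases $\reg N$ in line~4.

Suppose that $M$ halts. Start from $(\init,k)$, and replace $(\gamma,n)$ by $(\pred_n(\gamma),2n+1)$ until the list is $0$. By \cref{lem:pred}, in every pair $(\gamma,n)$ of this sequence $\gamma$ is $n$-bounded and $\Phi(\gamma,n)=B$. So the last pair is $(0,B)$. By \cref{lem:complete}, line~2 can follow this sequence. By \cref{lem:simulate}, line~3 can end with $\reg N=B$. By \cref{lem:complete} again, line~4 can follow the sequence back to $(\init,k)$. The tests in line~5 then succeed, by (T2).

Conversely, suppose that a run reaches $\ell_f$. Let $\nu$ and $\nu'$ be the values of $\reg N$ before and after line~3. The potential starts at $B$, does not increase in line~2, and is always at least $\reg N$. Hence $\nu\le B$. Line~4 starts with potential $\Phi(0,\nu')=\nu'$ and does not increase it. The tests in line~5 give $\lst(\reg S)\succeq\init$ and $\reg N\ge k$, so the final potential is at least $B$. Thus $B\le\nu'\le\nu\le B$, and $M$ halts by \cref{lem:simulate}.

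By \cref{cor:fixed}, non-emptiness is $\FF_{\omega^d}$-hard for $U_3$ with a single Cover-$d$-VASS guard. So is emptiness, as the class is closed under complement. For $\alpha=\omega^\omega$, use the same construction with $d=m+1$, noting that $F_{\omega^\omega}(m)=F_{\omega^{m+1}}(m)$.\qed

\section{Games on HCS with Cover-VASS Guards}\label{sec:games}

With regular guards, reachability and parity games on HCS have the same complexity~\cite{KPST26}. With Cover-VASS guards, the winning condition determines whether single-sided games can be solved at all.

\subsection{Reachability and Safety Conditions}

\begin{theorem}\label{thm:games}
Solving single-sided reachability games, and solving single-sided safety games, on \automata{NFA}{Cover-$d$-VASS} is $\FF_{\omega^d}$-complete for every fixed $d\ge1$, and $\FF_{\omega^\omega}$-complete when $d$ is part of the input.

Both upper bounds allow nested guards, and the one for reachability also allows silent transitions. The lower bounds hold for one-player games with a single guard.
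\end{theorem}

The one missing ingredient is an algorithm for safety.

\begin{proposition}\label{pro:safety}
Solving single-sided safety games on HCS with nested Cover-$d$-VASS guards without silent transitions is in $\FF_{\omega^d}$ for fixed $d\ge1$, and in $\FF_{\omega^\omega}$ when $d$ is part of the input.
\end{proposition}
\begin{proofidea}[Full proof in Appendix~\ref{app:games}]
Unfold the game forwards, keeping track of all configurations that the guards can reach. Stop a branch in favour of Player~0 when a state of $U$ recurs with a set of configurations that dominates the earlier set, since she can then reuse her earlier moves. \cref{lem:length} bounds the depth of the resulting tree.\qed
\end{proofidea}

\paragraph{Proof of \cref{thm:games}.}
The upper bounds are \cref{pro:reach,pro:safety}. The lower bounds for reachability follow from \cref{thm:emptiness}. For safety, take the HCS built in the proof of that theorem, give all states to Player~0, and let $F=\emptyset$. She wins if and only if the HCS has an infinite run. By \cref{cor:fixed}, this holds if and only if its language is non-empty.\qed

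\subsection{B\"uchi and co-B\"uchi Conditions are Undecidable}

\begin{theorem}\label{thm:buchi}
One-player B\"uchi games and one-player co-B\"uchi games on \automata{DFA}{Cover-$1$-VASS} are undecidable, even with a single guard.
\end{theorem}
\begin{proof}
We reduce from the halting problem for deterministic Minsky machines~\cite{Minsky67}. Given $M$, consider the set program of dimension one that sets $\reg N$ to $0$, increments it any number of times, and then repeats \proc{Simulate} forever. Let $U$ be the graph of this program, read as a DFA over $\set{a,b}$, and guard every transition by the VASS of \cref{pro:guard}. The infinite runs of this HCS are exactly those of the program.

Let $F$ be the set of locations of the final loop. Under either winning condition, Player~0 wins if and only if some infinite run enters this loop.

If $M$ halts, then by \cref{lem:simulate} a large enough value of $\reg N$ can be preserved through every round, so such a run exists. Conversely, such a run completes \proc{Simulate} infinitely often. The value of $\reg N$ does not increase from one round to the next, so some round leaves it unchanged. By \cref{lem:simulate}, $M$ halts.\qed
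\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:preliminaries}}\label{app:preliminaries}

We first state the result that we cite. For finite $X,Y\subseteq\NN^d$, the \emph{majoring order} puts $X$ below $Y$ if $X\subseteq\dc Y$. Order $r$-tuples of finite subsets of $\NN^d$ componentwise in this way. The norm of a tuple is the largest cardinality or vector component that occurs in it. Let $g$ be strictly increasing with $g(x)\ge x$, let $h(x)=4x\cdot g(x)$, and let $K\ge1$ and $\kappa\ge\max(d,r)$. By~\cite[Theorem~4.5]{Bala20}, a bad sequence of tuples whose $i$-th element has norm at most $g^i(K)$ has length at most $h_{\omega^\beta}(4\kappa K)$. Here $\beta=\omega^{d-1}\cdot r$, and $(h_\alpha)_\alpha$ is the Cicho\'n hierarchy of $h$.

We also use two standard inequalities for subrecursive hierarchies (see~\cite{SS12,Schmitz16}). For $h$ as above and $x\ge1$, we have $h_{\omega^\beta}(x)\le F_{h,\beta}(x)$, and $F_{h,\lambda(y)}(x)\le F_{h,\lambda}(x)$ whenever $y\le x$.

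\paragraph{Proof of \cref{lem:length}.}
Map $(q,R)$ to a tuple of $r=|Q|+|P|$ sets. The set for $q$ is $\set{\vec 0}$, the sets for the other elements of $Q$ are empty, and the set for $p\in P$ is $\set{\vec v:(p,\vec v)\in R}$. This maps bad sequences to bad sequences, and the norm of the tuple is at most $\max(1,\norm R)$. Take $g(x)=x^3$, so that $g^i(K)=K^{3^i}$ and $h(x)=4x^4$. With $x=4\kappa K$, the length is at most
\[
F_{h,\omega^{d-1}\cdot r}(x)\le F_{h,\omega^d}(x)\le F_{h,\omega^\omega}(x).
\]
Here we used that $\omega^{d-1}\cdot r$ is element $r-1$ of the fundamental sequence of $\omega^d$, that $\omega^d$ is element $d-1$ of that of $\omega^\omega$, and that $r,d\le x$.\qed

\section{Missing Proofs from Section~\ref{sec:emptiness}}\label{app:emptiness}

\paragraph{Proof of \cref{lem:growth}.}
An \emph{evaluation state} consists of a stack of ordinals $\xi_1\ge\dots\ge\xi_\ell$ and a number $x$. It denotes the number $F_{\xi_1}(\cdots F_{\xi_\ell}(x)\cdots)$. We start with the single ordinal $\omega^{d-1}\cdot(m+1)$ and $x=m$, which denotes $F_{\omega^d}(m)$. While the stack is non-empty, we perform one of the following steps.
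\begin{itemize}
\item If $\xi_\ell=0$, remove it and increment $x$.
\item If $\xi_\ell=\xi+1$, replace it by $x+1$ copies of $\xi$.
\item If $\xi_\ell$ is a limit, replace it by $\xi_\ell(x)$.
\end{itemize}
Each step preserves the number denoted.

Every ordinal on the stack has the form $\omega^{d-1}\cdot c_1+\dots+\omega^0\cdot c_d$ with $c_1\le m+1$. Represent it by the non-zero entry $(c_1+1,c_2,\ldots,c_d)$, which is in $E$ as $k=m+2$. Padding with $\vec 0$ turns the stack after $s$ steps into a list $\alpha^{(s)}$. We have $\alpha^{(0)}=\init$ and $\alpha^{(s+1)}\prec\alpha^{(s)}$. So the evaluation ends after some number $s^*$ of steps, with an empty stack and $x=F_{\omega^d}(m)$. As $x$ grows by at most one per step, $s^*\ge F_{\omega^d}(m)-m$.

Let $n_0=k$ and $n_{s+1}=2n_s+1$. We claim that after $s$ steps, $\alpha^{(s)}$ is $n_s$-bounded and $\ell+x+1\le n_s$. This holds for $s=0$. Suppose that it holds for some $s<s^*$. The next stack has at most $\ell+x\le n_s$ elements. Any coefficient that is raised by the step is raised to $x+1\le n_s$. So $\alpha^{(s+1)}$ is even $n_s$-bounded. The new value of $\ell+x+1$ is at most $(\ell+x)+(x+1)+1\le2n_s$, which proves the claim.

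Since $\alpha^{(s+1)}\prec\alpha^{(s)}$ and $\alpha^{(s+1)}$ is $n_s$-bounded, the definition of $\Phi$ gives $\Phi(\alpha^{(s)},n_s)\ge\Phi(\alpha^{(s+1)},n_{s+1})$ for all $s<s^*$. Hence $\Phi(\init,k)\ge n_{s^*}\ge2^{s^*}\ge2^{F_{\omega^d}(m)-m}$.\qed

\section{Missing Proofs from Section~\ref{sec:games}}\label{app:games}

\paragraph{Proof of \cref{pro:safety}.}
Make the transitions of Player~1 unguarded, and define $Q$, $P$ and $K$, as in the proof of \cref{pro:reach}. Let $\Conf(w)\subseteq P\times\NN^d$ be the set of configurations that the guards, at all depths, reach on $w$. Say that a set $R\subseteq P\times\NN^d$ \emph{enables} a transition if the transition is unguarded or an accepting state of its guard occurs in $R$. Thus a transition of $U$ from $q$ is admissible at $(q,w)$ if and only if $\Conf(w)$ enables it.

There are no silent transitions, so $\Conf(\varepsilon)$ is the set of initial configurations. For $a\in\Sigma$, the set $\Conf(wa)$ consists of all $(p',\vec x+\vec z)\in P\times\NN^d$ such that $(p,\vec x)\in\Conf(w)$ and $\Conf(w)$ enables a transition $(p,a,\vec z,p')$. Two consequences follow.
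\begin{enumerate}[(a)]
\item After $i$ moves, $\norm{\Conf(w)}\le K^{3^i}$.
\item If $\Conf(w')\sqsubseteq\Conf(w)$, then $\Conf(w)$ enables every transition that $\Conf(w')$ enables, and $\Conf(w'\sigma)\sqsubseteq\Conf(w\sigma)$ for all $\sigma\in\Sigma\cup\set\varepsilon$.
\end{enumerate}

Unfold the game into a tree from $(q_0,\varepsilon)$. A node with position $(q,w)$ is a leaf in the following cases, and the first case that applies determines its winner.
\begin{enumerate}[(1)]
\item If $q\in F$, Player~1 wins.
\item If a strict ancestor has a position $(q,w')$ with $\Conf(w')\sqsubseteq\Conf(w)$, Player~0 wins.
\item If no transition is admissible, the owner of $q$ loses.
\end{enumerate}
Along any branch, the pairs $(q,\Conf(w))$ of the inner nodes form a bad sequence. By~(a), \cref{lem:length} bounds the depth of the tree. So the finite game on the tree can be built and solved in time elementary in this bound, and (F1) gives the stated classes. It remains to show that the finite game has the same winner as the safety game.

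If Player~1 wins the finite game, then he forces a visit to $F$ or a position where Player~0 cannot move. So he wins the safety game.

Otherwise, fix a winning strategy of Player~0 in the finite game. In the safety game, at position $(q,w)$, she keeps a pointer to a node of the tree. This node is consistent with her strategy and has a position $(q,w')$ with $\Conf(w')\sqsubseteq\Conf(w)$. Initially it is the root. Whenever the pointer is at a leaf of type~(2), she moves it to the ancestor given there. That ancestor is an inner node, and the invariant is preserved because $\sqsubseteq$ is transitive.

At her own inner nodes she plays the transition prescribed by her strategy, which is admissible at $(q,w)$ by~(b). At inner nodes of Player~1, any transition that he plays is unguarded and therefore available in the tree. In both cases she advances the pointer along that transition, and~(b) preserves the invariant.

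The pointer never reaches a leaf won by Player~1. So the play never visits $F$, and Player~0 can always move. If the pointer reaches a leaf of type~(3), then its state belongs to Player~1 and has no outgoing transitions, so he cannot move in the real play either. Hence Player~0 wins the safety game.\qed

\end{document}
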